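# Variance-Aware Lexicographic Generalized Linear Bandits: A Short Proof via the Realized Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short proof of the regret bound of VA-LGLB (Anonymous, 2027), an algorithm for lexicographic generalized linear bandits with unknown variances. For each objective $i$, the bound is $\widetilde O\big(\Lambda_i(d\sqrt{\sum_t(\sigma_t^i)^2}+d)\big)$, where $d$ is the dimension and $\Lambda_i$ measures the conflict between objectives. The existing proof imports a vector-valued Freedman inequality. It then compares conditional variances with squared noise and with squared residuals, each in both directions. We instead bound the estimation error by the realized noise, using a four-line convexity argument. One triangle inequality then shows that the confidence radius is both valid and small, and the variances enter only in the last step. The algorithm and its constants are unchanged, and the only tail bound used is Markov's inequality.

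## 1 Introduction

In a lexicographic bandit problem, each arm returns several rewards, ranked by priority. A variance-aware learner should have small regret on all of them when the noise is small, without being told the noise level. Anonymous (2027), called the *source paper* below, achieves this for generalized linear rewards. Its algorithm, VA-LGLB, combines the layered weighted regression of Zhao et al. (2023) with lexicographic elimination. Appendix A discusses earlier work and the origin of each idea used here.

The difficult part of the analysis is the confidence radius. The algorithm computes it from residuals, whereas the concentration inequality behind it is stated in terms of conditional variances. Connecting the two takes a second layer of concentration, two-sided and uniform over rounds and stages. A newer inequality of Martinez-Taboada et al. (2025) could replace the imported one, but its supermartingale also uses conditional moments, so the second layer would remain. This suggests a question:

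*Can the radius be analyzed without mentioning the variances?*

We show that it can. Table 1 compares the two proofs, and our contributions are as follows.

- We prove the required vector concentration from scratch, in terms of the realized squared noise (Lemmas 1 and 2).
- We deduce both the validity and the size of the radius from one deterministic inequality (Theorem 1). This removes the variance-estimation lemmas.
- We recover the main theorem of the source paper, with its dependence on $d$, $L$, $\kappa$ and $\Lambda_i$ (Theorem 2). The same proof covers unordered variances (Corollary 1).

**Table 1:** Ingredients of the two proofs.

| | Source paper | This paper |
|---|---|---|
| Vector concentration | Imported from Zhao et al. (2023) | Proved by convexity |
| Other tail bounds | Freedman's inequality | Markov's inequality |
| Noise versus variance | Two-sided, at every round and stage | One-sided, at time $T$ only |
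| Residuals are compared with | Variances, by concentration | Noise, by the triangle inequality |
| Lemmas | Eight, plus the imported results | Three |

## 2 Problem Setting

**Notation.** We write $[N]=\{1,\dots,N\}$ and $\|\boldsymbol x\|_{\mathbf V}^2=\boldsymbol x^\top\mathbf V\boldsymbol x$. Throughout, $T\ge2$ and $\delta\in(0,1)$. As in the source paper, $\widetilde O$ hides logarithmic factors and the constants $B,R,U>0$ introduced below.

At round $t\in[T]$, the learner picks $\boldsymbol x_t$ from a compact set $\mathcal A_t\subset\mathbb R^d$ and observes $y_t^i=\mu^i(\boldsymbol x_t^\top\boldsymbol\theta_*^i)+\epsilon_t^i$ for each $i\in[m]$. Let $\mathcal G_{t-1}$ be the history up to and including the choice of $\boldsymbol x_t$. The noise satisfies
$$\mathbb E[\epsilon_t^i\mid\mathcal G_{t-1}]=0,\qquad \mathbb E[(\epsilon_t^i)^2\mid\mathcal G_{t-1}]=(\sigma_t^i)^2. \tag{1}$$
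The variances may depend on the history. The main theorem is stated under the ordering
$$\sigma_t^1\le\dots\le\sigma_t^m, \tag{2}$$
which Appendix D removes.

**Definition 1 (Gaps and Regret).** Let $\boldsymbol x_t^*\in\mathcal A_t$ have the lexicographically largest vector of mean rewards. Set
$$\Delta_t^i(\boldsymbol x)=\mu^i(\boldsymbol x_t^{*\top}\boldsymbol\theta_*^i)-\mu^i(\boldsymbol x^\top\boldsymbol\theta_*^i),\qquad R^i(T)=\sum_{t=1}^T\Delta_t^i(\boldsymbol x_t).$$

**Assumption 1.** All arms satisfy $\|\boldsymbol x\|_2\le1$, and $\|\boldsymbol\theta_*^i\|_2\le B$.

**Assumption 2.** Each link is continuously differentiable, with $0<\kappa\le\dot\mu^i\le L$.

**Assumption 3.** We have $|\epsilon_t^i|\le R$, and $|\mu^i|\le U$ on $[-B,B]$.

**Assumption 4.** There is $\lambda\ge0$ such that $-\Delta_t^i(\boldsymbol x)\le\lambda\max_{j<i}\Delta_t^j(\boldsymbol x)$ for all $t$, all $i\ge2$ and all $\boldsymbol x\in\mathcal A_t$.

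These are the assumptions of the source paper. We specify the interval in Assumption 3 because a link with $\dot\mu^i\ge\kappa$ cannot be bounded on all of $\mathbb R$. Write $\Lambda_i=1+\lambda+\dots+\lambda^{i-1}$.

## 3 Algorithm: VA-LGLB

We first restate the algorithm of the source paper and then give its guarantees.

**Structural Overview.** There are $S=\lceil\frac32\log_2T\rceil$ stages. At round $t$, stage $s$ holds a set $\Psi_{t,s}$ of earlier rounds, initially empty, and the matrix
$$\mathbf V_{t,s}=4^{-s}\mathbf I+\sum_{\tau\in\Psi_{t,s}}w_\tau^2\boldsymbol x_\tau\boldsymbol x_\tau^\top .$$
It also holds an estimator $\hat{\boldsymbol\theta}_{t,s}^i$ and a radius $\hat\beta_{t,s}^i$ for each objective. Call $\|\boldsymbol x\|_{\mathbf V_{t,s}^{-1}}$ the *width* of $\boldsymbol x$.

To *filter at level $W$*, put $c_i=LW\max_{j\le i}\hat\beta_{t,s}^j$. For $i=1,\dots,m$ in turn, keep the arms whose estimated mean $\mu^i(\boldsymbol x^\top\hat{\boldsymbol\theta}_{t,s}^i)$ is within $(4\Lambda_i-2)c_i$ of the largest among the arms still active.

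Round $t$ starts at $s=1$ with all of $\mathcal A_t$ active, and follows the first case that applies.

- **Case 1.** All active widths are at most $T^{-3/2}$. Filter at level $T^{-3/2}$ and play any survivor.
- **Case 2.** Some active arm has width above $2^{-s}$. Play it, and add $t$ to the set of stage $s$ with weight $w_t=2^{-s}/\|\boldsymbol x_t\|_{\mathbf V_{t,s}^{-1}}<1$.
- **Case 3.** Otherwise, filter at level $2^{-s}$ and repeat at stage $s+1$.

The round ends by stage $S$, since $2^{-S}\le T^{-3/2}$.

**Model Update.** The estimator $\hat{\boldsymbol\theta}_{t,s}^i$ solves
$$4^{-s}\kappa\boldsymbol\theta+\sum_{\tau\in\Psi_{t,s}}w_\tau^2\big(\mu^i(\boldsymbol x_\tau^\top\boldsymbol\theta)-y_\tau^i\big)\boldsymbol x_\tau=\mathbf 0. \tag{3}$$
The left side is the gradient of a strongly convex function, so there is exactly one solution.

Let $\gamma_t=\ln(4t^2mS/\delta)>1$ and $\bar s_t=\lceil\log_2(64(L/\kappa)\sqrt{\gamma_t})\rceil$. The radius starts at $2^{-s}(B+1/\kappa)$. It changes at time $t$ only if round $t-1$ was added to stage $s$, and then becomes
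$$\hat\beta_{t,s}^i=\frac{2^{-s}}{\kappa}\Big(16\sqrt{8\gamma_t\widehat{\mathrm{Var}}_{t,s}^i+18R^2\gamma_t^2}+6R\gamma_t+\kappa B\Big), \tag{4}$$
where
$$\widehat{\mathrm{Var}}_{t,s}^i=\begin{cases}\sum_{\tau\in\Psi_{t,s}}w_\tau^2\big(y_\tau^i-\mu^i(\boldsymbol x_\tau^\top\hat{\boldsymbol\theta}_{t,s}^i)\big)^2,& s\ge\bar s_t,\\ R^2|\Psi_{t,s}|,& s<\bar s_t.\end{cases}$$

**Guarantees.** Our explicit estimates use the inequality
$$\kappa B\le1000R\gamma_1. \tag{5}$$
It holds automatically once $T$ exceeds a constant depending on $U/R$, so the main regret bound does not need to assume it.

**Theorem 1.** *Suppose (5) holds, and let $H^i=\sqrt{\gamma_T\sum_{t=1}^T(\epsilon_t^i)^2}+R\gamma_T+\kappa B+1$. With probability at least $1-\delta/2$, for all $i\in[m]$, $s\in[S]$ and $t\in[T]$,*
$$\|\hat{\boldsymbol\theta}_{t,s}^i-\boldsymbol\theta_*^i\|_{\mathbf V_{t,s}}\le\hat\beta_{t,s}^i\le\frac{300\cdot2^{-s}H^i}{\kappa}\times\begin{cases}1,&s\ge\bar s_T,\\ \sqrt T,&s<\bar s_T.\end{cases}$$

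The first assertion of the next theorem is Theorem 2 of the source paper.

**Theorem 2.** *Under (1), (2) and Assumptions 1–4, with probability at least $1-\delta$, VA-LGLB satisfies, for all $i\in[m]$,*
$$R^i(T)\le\widetilde O\Bigg(\Lambda_i\,d\Bigg(\frac L\kappa\sqrt{\sum_{t=1}^T(\sigma_t^i)^2}+\frac{L^2}{\kappa^2}+L\Bigg)\Bigg).$$
*When (5) holds, the bound takes the following explicit form, with $\ell=\ln(1+4^ST)$ and an absolute constant $C$:*
$$R^i(T)\le Cd\ell\Bigg[S\Lambda_i\frac L\kappa\Bigg(\sqrt{\gamma_T\sum_{t=1}^T(\sigma_t^i)^2}+R\gamma_T+\kappa B+1\Bigg)+U\gamma_T\frac{L^2}{\kappa^2}\Bigg]. \tag{6}$$

**Remark 1.** The source proof tacitly uses a stronger form of (5). Its Eq. (16) bounds $2(6R\gamma_t+\kappa B)^2/(64^2\gamma_t)$ by $R^2\gamma_t$ for every $t\ge1$, which requires $\kappa B<40R\gamma_1$. Thus (6) covers the whole range in which that step applies.

**Remark 2.** When (5) fails, we make no claim about the radius. Theorem 2 then follows from the bounded horizon, with a constant that is doubly exponential in $U/R$. Replacing $\kappa B$ by $2\kappa B$ in (4) would avoid this: the proofs below would then give Theorem 1 and (6) without (5).

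## 4 Conclusion and Future Work

The analysis of VA-LGLB does not require estimating variances. The residuals need only track the realized noise, and the triangle inequality shows that they do. We leave open whether the unmodified radius (4) is valid when (5) fails.

## References

Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.

Anonymous. Variance-aware lexicographic generalized linear bandits: Unknown variance and tighter bounds. Submitted to *ICLR*, 2027.

N. Cesa-Bianchi, Y. Mansour, and G. Stoltz. Improved second-order bounds for prediction with expert advice. *Machine Learning*, 66, 2007.

Q. Di, T. Jin, Y. Wu, H. Zhao, F. Farnoud, and Q. Gu. Variance-aware regret bounds for stochastic contextual dueling bandits. *ICLR*, 2024.

S. Filippi, O. Cappé, A. Garivier, and C. Szepesvári. Parametric bandits: The generalized linear case. *NeurIPS*, 2010.

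D. Janz. Self-normalised Bennett inequalities for Hilbert-valued martingales. arXiv:2608.15874, 2026.

K.-S. Jun and J. Kim. Noise-adaptive confidence sets for linear bandits and application to Bayesian optimization. *ICML*, 2024.

O. Kallenberg and R. Sztencel. Some dimension-free features of vector-valued martingales. *Probability Theory and Related Fields*, 88, 1991.

D. Martinez-Taboada and A. Ramdas. Empirical Bernstein in smooth Banach spaces. arXiv:2409.06060, 2024.

D. Martinez-Taboada, T. Gonzalez, and A. Ramdas. Vector-valued self-normalized concentration inequalities beyond sub-Gaussianity. arXiv:2511.03606, 2025.

I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability*, 22(4), 1994.

B. Xue, X. Lin, X. Zhang, and Q. Zhang. Multiple trade-offs: An improved approach for lexicographic linear bandits. *AAAI*, 2025.

H. Zhao, J. He, D. Zhou, T. Zhang, and Q. Gu. Variance-dependent regret bounds for linear bandits and reinforcement learning: Adaptivity and computational efficiency. *COLT*, 2023.

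## A Related Work

**Variance-aware Bandits.** The stages, the weights and the residual-based radius originate with Zhao et al. (2023). So does the idea that, at deep stages, the effect of the estimation error on the residuals can be absorbed. Di et al. (2024) adapted the scheme to generalized linear dueling bandits, and the source paper follows both works. Jun and Kim (2024) use observed prediction losses and allow history-dependent variances, for a different algorithm with linear rewards. Our use of the monotonicity of the link is standard (Filippi et al., 2010), as is the determinant count (Abbasi-Yadkori et al., 2011).

**Vector-valued Concentration.** The potential $\cosh\|\cdot\|$ comes from Pinelis (1994), and reducing a Hilbert-space martingale to low dimension goes back to Kallenberg and Sztencel (1991). Two works are closest to Lemma 2:

- Martinez-Taboada et al. (2025) apply this potential to self-normalized sums. They invoke Pinelis's inequality and use the monotonicity of the design matrix, as we do. The compensator of their main supermartingale is predictable.
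- Martinez-Taboada and Ramdas (2024) pair the potential with an observed quadratic compensator in a fixed norm. They obtain sharp constants through a delicate Taylor expansion.

Lemma 2 combines these two features, and we claim neither as new. Our simplification is that each increment lies on a line known in advance, so two-point convexity replaces the Taylor expansion. What remains is a scalar inequality familiar from Cesa-Bianchi et al. (2007). Other recent self-normalized bounds, such as that of Janz (2026), contain a log-determinant term, which the radius (4) does not have.

**Multi-objective Bandits.** Xue et al. (2025) study arm filtering for lexicographic linear bandits. Lemma 3 is the elimination argument of the source paper, reproved in condensed form. The division of the rounds into three groups in Appendix C also follows that paper.

## B Proof of Theorem 1

We begin with a one-step inequality.

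**Lemma 1.** *Let $\boldsymbol y,\boldsymbol v$ be fixed vectors in an inner product space, with $\|\boldsymbol v\|=1$. If $\xi$ has mean zero and $|\xi|\le\frac12$, then*
$$\mathbb E\big[e^{-\xi^2}\cosh\|\boldsymbol y+\xi\boldsymbol v\|\big]\le\cosh\|\boldsymbol y\|.$$

**Proof.** Put $h=\|\boldsymbol y\|$ and choose $p\in[0,1]$ with $\langle\boldsymbol y,\boldsymbol v\rangle=(2p-1)h$. Then
$$\|\boldsymbol y+\xi\boldsymbol v\|^2=p(h+\xi)^2+(1-p)(h-\xi)^2.$$
The function $\cosh\sqrt x=\sum_n x^n/(2n)!$ is convex on $[0,\infty)$, so
$$\cosh\|\boldsymbol y+\xi\boldsymbol v\|\le p\cosh(h+\xi)+(1-p)\cosh(h-\xi).$$
For $|x|\le\frac12$ we have $e^{x-x^2}\le1+x$, because $\ln(1+x)-x+x^2$ vanishes at $0$ and has derivative $x(1+2x)/(1+x)$. Hence
$$e^{-\xi^2}\cosh(h\pm\xi)\le\tfrac12e^h(1\pm\xi)+\tfrac12e^{-h}(1\mp\xi),$$
and the right side has mean $\cosh h$. □

For a given objective $i$ and stage $s$, we now drop these two indices and write
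$$\rho=2^{-s},\qquad \boldsymbol z_t=\sum_{\tau\in\Psi_t}w_\tau^2\epsilon_\tau\boldsymbol x_\tau,\qquad N_t=\rho^{-1}\|\boldsymbol z_t\|_{\mathbf V_t^{-1}},\qquad Q_t=\sum_{\tau\in\Psi_t}w_\tau^2\epsilon_\tau^2 .$$

**Lemma 2.** *With probability at least $1-\delta/2$, for all objectives, all stages and all $t\in[T]$,*
$$N_t\le3\sqrt{\gamma_tQ_t}+4R\gamma_t.$$

**Proof.** Fix an integer $k\ge1$. Put $a=1/(2Rk)$ and $M_t=e^{-a^2Q_t}\cosh(aN_t)$, so that $M_1=1$.

The history $\mathcal G_{t-1}$ determines whether round $t$ joins this stage, and with what weight. If it does not join, then $M_{t+1}=M_t$. If it does, then $\mathbf V_{t+1}\succeq\mathbf V_t$ gives
$$aN_{t+1}\le\|a\boldsymbol z_t/\rho+\xi\boldsymbol v\|_{\mathbf V_t^{-1}},\qquad\text{where }\ \xi=aw_t\epsilon_t,\quad \boldsymbol v=w_t\boldsymbol x_t/\rho .$$
Here $|\xi|\le\frac12$ and $a^2Q_{t+1}=a^2Q_t+\xi^2$. The choice of $w_t$ makes $\|\boldsymbol v\|_{\mathbf V_t^{-1}}=1$. Lemma 1 therefore gives $\mathbb E[M_{t+1}\mid\mathcal G_{t-1}]\le M_t$, so $\mathbb EM_t\le1$.

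By Markov's inequality, $\mathbb P(2M_t>e^{2\gamma_t})\le2e^{-2\gamma_t}$. Summing over objectives, stages and pairs $k\le t$ gives a total of at most $\frac\delta8\sum_tt^{-3}<\frac\delta2$. Outside these events, $e^x\le2\cosh x$ yields $aN_t\le a^2Q_t+2\gamma_t$, that is,
$$N_t\le\frac{Q_t}{2Rk}+4Rk\gamma_t\qquad\text{for all }k\le t.$$
Take $k=1+\lfloor\sqrt{Q_t/\gamma_t}/(2R)\rfloor$, which is at most $t$ because $Q_t\le R^2(t-1)$. □

**Proof of Theorem 1.** We work on the event of Lemma 2, and the rest is deterministic.

Before a stage is first updated, its error is at most $\rho B$ and its radius is $\rho(\kappa B+1)/\kappa$, so both claims hold. Nothing changes between updates. It therefore suffices to consider a time $t$ at which (4) is applied. Put $\boldsymbol u=\hat{\boldsymbol\theta}_t-\boldsymbol\theta_*$ and rescale:
$$D=\frac\kappa\rho\|\boldsymbol u\|_{\mathbf V_t},\qquad b=\frac\kappa\rho\hat\beta_t,\qquad q=\sqrt{\gamma_tQ_t},\qquad\hat q=\sqrt{\gamma_t\widehat{\mathrm{Var}}_t},\qquad r=R\gamma_t.$$
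We must show $D\le b$ and bound $b$. Note that $q+r+\kappa B\le H$. Since $8\hat q^2+18r^2\ge(2\hat q+3r)^2$ and the square root is subadditive, (4) gives
$$32\hat q+54r+\kappa B\ \le\ b\ \le\ 46\hat q+74r+\kappa B. \tag{7}$$

Let $g_\tau=\mu(\boldsymbol x_\tau^\top\hat{\boldsymbol\theta}_t)-\mu(\boldsymbol x_\tau^\top\boldsymbol\theta_*)$. Equation (3) reads
$$\kappa\rho^2\boldsymbol u+\sum_{\tau\in\Psi_t}w_\tau^2g_\tau\boldsymbol x_\tau=\boldsymbol z_t-\kappa\rho^2\boldsymbol\theta_*.$$
Take the inner product with $\boldsymbol u$. The left side becomes at least $\kappa\|\boldsymbol u\|_{\mathbf V_t}^2$, because $\dot\mu\ge\kappa$. The right side becomes at most $\rho(N_t+\kappa B)\|\boldsymbol u\|_{\mathbf V_t}$, because $\mathbf V_t\succeq\rho^2\mathbf I$. By Lemma 2,
$$D\le3q+4r+\kappa B. \tag{8}$$

*Suppose $s<\bar s_t$.* Then $s<\bar s_T$ and $q\le\hat q\le r\sqrt T$. So (7) and (8) give $D\le b\le120\sqrt T\,H$.

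*Suppose $s\ge\bar s_t$.* The residuals are $\epsilon_\tau-g_\tau$, so the triangle inequality gives
$$|q-\hat q|\le\Big(\gamma_t\sum_{\tau\in\Psi_t}w_\tau^2g_\tau^2\Big)^{1/2}\le L\sqrt{\gamma_t}\,\|\boldsymbol u\|_{\mathbf V_t}\le\frac D{64}. \tag{9}$$
Substitute $q\le\hat q+D/64$ into (8) and use $\kappa B\le1000r$. This shows that the radius is valid:
$$D\le\tfrac{64}{61}(3\hat q+4r+\kappa B)\le4\hat q+54r+\kappa B\le b.$$
Now (9) gives $\hat q\le q+b/64$. Substituting this into (7) shows that the radius is small:
$$b\le\tfrac{64}{18}(46q+74r+\kappa B)\le300H.\qquad\square$$

## C Proof of Theorem 2

We first record what filtering achieves.

**Lemma 3.** *On the event of Theorem 1, suppose the active set contains $\boldsymbol x_t^*$ and all its widths are at most $W$. Then filtering at level $W$ keeps $\boldsymbol x_t^*$, and every survivor satisfies $\Delta_t^i(\boldsymbol x)\le4\Lambda_ic_i$ for all $i$.*

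**Proof.** Assume the claim for the steps before step $i$. Every arm still active then satisfies
$$\Delta_t^i(\boldsymbol x)\ge-4(\Lambda_i-1)c_i.$$
For $i=1$, this is the optimality of $\boldsymbol x_t^*$. For $i\ge2$, it follows from Assumption 4, since $\Lambda_j$ and $c_j$ are nondecreasing and $\lambda\Lambda_{i-1}=\Lambda_i-1$.

Let $\hat\Delta(\boldsymbol x)$ be the estimated mean of $\boldsymbol x_t^*$ minus that of $\boldsymbol x$, for objective $i$. By Theorem 1, Cauchy–Schwarz and $\dot\mu^i\le L$, we have $|\hat\Delta-\Delta_t^i|\le2c_i$ on the active set. Thus $\hat\Delta\ge-(4\Lambda_i-2)c_i$ there, so $\boldsymbol x_t^*$ survives step $i$. Every survivor has $\hat\Delta(\boldsymbol x)\le(4\Lambda_i-2)c_i$, and hence $\Delta_t^i(\boldsymbol x)\le4\Lambda_ic_i$. □

**Proof of Theorem 2.** Suppose first that (5) fails. Since $2\kappa B\le\mu^i(B)-\mu^i(-B)\le2U$, we get $\ln\log_2T\le\gamma_1<U/(1000R)$. So $R^i(T)\le2UT$ is bounded by a constant depending only on $U$ and $R$, which proves the claim.

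Now assume (5) and work on the event of Theorem 1. By Lemma 3, $\boldsymbol x_t^*$ is never eliminated, so the lemma applies to every filtering step.

Each update of stage $s$ multiplies $\det\mathbf V_{t,s}$ by $1+\|w_t\boldsymbol x_t\|^2_{\mathbf V_{t,s}^{-1}}=1+4^{-s}$. Also $\mathbf V_{T+1,s}\preceq(4^{-s}+T)\mathbf I$. Hence $(1+4^{-s})^{|\Psi_{T+1,s}|}\le(1+4^sT)^d$, and so
$$|\Psi_{T+1,s}|\le2\cdot4^sd\ell. \tag{10}$$

Fix $i$ and put $\Gamma=\Lambda_i(L/\kappa)\max_{j\le i}H^j$. We group the rounds by how they end.

- **Case 1, at any stage.** Lemma 3 with $W=T^{-3/2}$ and Theorem 1 bound each gap by $600\Gamma/T$. These rounds contribute at most $600\Gamma$.
- **Case 2, at a stage $s\le\bar s_T$.** Each gap is at most $2U$. By (10), these rounds contribute at most $6Ud\ell\,4^{\bar s_T}$, where $4^{\bar s_T}\le128^2\gamma_TL^2/\kappa^2$.
- **Case 2, at a stage $s>\bar s_T$.** The played arm survived filtering at stage $s-1\ge\bar s_T$ with $W=2^{1-s}$. Its gap is therefore at most $4800\cdot4^{-s}\Gamma$. By (10), these rounds contribute at most $9600Sd\ell\,\Gamma$.

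Adding the three contributions gives, for an absolute constant $C'$,
$$R^i(T)\le C'd\ell\Big(S\Lambda_i\frac L\kappa\max_{j\le i}H^j+U\gamma_T\frac{L^2}{\kappa^2}\Big). \tag{11}$$

It remains to pass from noise to variances. Since $e^x\le1+2x$ on $[0,1]$,
$$\mathbb E\big[e^{(\epsilon_t^j)^2/R^2}\mid\mathcal G_{t-1}\big]\le e^{2(\sigma_t^j)^2/R^2}.$$
So $\exp\big(R^{-2}\sum_{t=1}^T[(\epsilon_t^j)^2-2(\sigma_t^j)^2]\big)$ has mean at most one. By Markov's inequality, except with probability at most $me^{-\gamma_T}\le\delta/2$,
$$\sum_{t=1}^T(\epsilon_t^j)^2\le2\sum_{t=1}^T(\sigma_t^j)^2+R^2\gamma_T\qquad\text{for all }j\in[m]. \tag{12}$$
Inserting (12) into (11) and using (2) proves (6) with probability at least $1-\delta$. The first assertion follows because $S$, $\ell$ and $\gamma_T$ are logarithmic, $\Lambda_i\ge1$, and $L/\kappa\le L^2/\kappa^2$. □

## D Regret Analysis Without Eq. (2)

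**Corollary 1.** *Without (2), Theorem 2 holds with $\sum_t(\sigma_t^i)^2$ replaced by $\max_{j\le i}\sum_t(\sigma_t^j)^2$.*

**Proof.** The ordering was used only to evaluate this maximum after inserting (12) into (11). □

Since $\max_{j\le i}\sum_t(\sigma_t^j)^2\le\sum_t\max_{j\le i}(\sigma_t^j)^2$, this implies Corollary 1 of the source paper.
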